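# Steering-robust Offline Multi-agent Reinforcement Learning From Human Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Robustness guarantees for offline multi-agent reinforcement learning from human feedback (MARLHF) bound the Nash gap of the learned policy. They leave the attacker free to decide *which* equilibrium is learned, and hence what each agent earns. We determine how far this can be prevented when an $\epsilon$-fraction of the data is corrupted. First, every deterministic learner of Markov equilibria can be steered by a constant amount, with a corruption level that is exponentially small in the horizon for coarse correlated equilibria and arbitrarily small for Nash equilibria. Next, we show that a public lottery over $n+1$ approximate Nash equilibria, where $n$ is the number of agents, removes this amplification. The construction needs no extra samples and adds no dependence on states, actions, horizon or dimension. Finally, matching lower bounds give the whole trade-off between gap and steering, up to absolute constants. Protecting both the gap and the average agent's payoff costs $\Theta(\min\{n^{1/4}\epsilon^{1/2},\epsilon^{1/3}\})$ under uniform coverage and $\Theta(\min\{n^{1/6}\epsilon^{1/3},\epsilon^{1/4}\})$ under unilateral coverage. Both rates are polynomially worse than their single-agent counterparts.

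## 1 INTRODUCTION

Preference data can be poisoned in order to steer the learned policy (Nika et al., 2025). With one agent, a bound on suboptimality limits the damage: the policies learned from clean and poisoned data have nearly the same value. Two-player zero-sum games behave in the same way, because all their equilibria have one value.

Nika et al. (2026) initiated the study of corruption in general-sum MARLHF. They suggested that strategic interaction might amplify an attack, and asked whether the single-agent rates survive. For the Nash gap, they report rates $\epsilon^{1-o(1)}$ under uniform coverage and $\sqrt\epsilon$ under unilateral coverage. In a general-sum game, however, an attack can replace one equilibrium with another and leave the gap at zero. The agents who supply the labels have a direct interest in doing so.

We therefore ask for the guarantee that comes for free with one agent: the output should be an approximate equilibrium, *and* the attack should barely change what the agents earn.

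**Challenges.** Equilibria appear and disappear as rewards vary, and a small change at one step can be magnified at every earlier step. Stabilizing the whole policy, by noise or subsampling, costs a factor that grows with the complexity of the model class.

**Our approach.** We stabilize only the $n$ payoffs. For each radius, we collect the payoff vectors that a robust learner could report on datasets within that radius of ours. An attack moves this nested family of sets by at most $\epsilon$ in the radius. We project a Gaussian point onto their convex hulls and average over the point and the radius. The result is stable, and a lottery over equilibria realizes it. Our contributions are as follows.

- **Amplification.** No deterministic learner of Markov policies resists steering (Theorem 3.1).
- **A general defense.** Any robust learner that also estimates values can be made steering-robust (Theorem 4.1). We apply this to arbitrary model classes under either form of coverage (Theorem 4.2).
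- **Optimality.** The trade-off is tight in the corruption level, the gap, the coverage constant and the number of agents (Theorem 5.1). Even in two-agent linear games, attaining the single-agent rates for the gap lets one agent gain a constant by corrupting its own labels (Theorem 5.2).

| Coverage | Gap alone | Gap and average payoff shift | Gap and largest payoff shift |
|---|---|---|---|
| Uniform | $O(\epsilon)$ | $\Theta(\min\{n^{1/4}\epsilon^{1/2},\epsilon^{1/3}\})$ | $\Theta(\min\{(n\epsilon)^{1/2},1\})$ |
| Unilateral | $O(\epsilon^{1/2})$ | $\Theta(\min\{n^{1/6}\epsilon^{1/3},\epsilon^{1/4}\})$ | $\Theta(\min\{(n\epsilon)^{1/3},1\})$ |

*Table 1: Rates for $n\ge2$ and large samples, in the worst case over model classes with constant coverage. For one agent or a two-player zero-sum game, the bound on the gap also bounds the shift.*

## 2 PRELIMINARIES

Throughout, $c$ and $c_0$ denote sufficiently small and sufficiently large positive absolute constants.

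### 2.1 Markov Games

There are $n$ agents, finite state and action sets, a horizon $H$ and a fixed initial state. Rewards satisfy $\sum_h\|R_{i,h}\|_\infty\le1$. We write $R_i(\tau)$ for the return of a trajectory, $V_i(\pi)$ for the value of a policy, and $V=(V_1,\dots,V_n)$.

A *Markov policy* assigns a distribution over joint actions to each step and state. It is a *product policy* if the agents randomize independently. A *lottery* draws a Markov policy before play begins. For any of these, let
$$\mathrm{Gap}(\pi)=\max_i\sup_{\pi_i'}\big[V_i(\pi_i',\pi_{-i})-V_i(\pi)\big]_+ .$$
This is the Nash gap for product policies and the coarse correlated equilibrium (CCE) gap in general. The gap of Nika et al. (2026) sums over agents and is at most $n$ times larger.

### 2.2 Preference Data

The clean dataset $\widetilde D$ contains $m$ independent samples $(\tau,\tau',o)$. The two trajectories are drawn independently from Markov behavior policies $\mu$ and $\mu_{\rm ref}$. Agent $i$'s binary label satisfies
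$$\mathbb P(o_i=1\mid\tau,\tau')=\sigma\big(R_i(\tau)-R_i(\tau')\big),\qquad \sigma(x)=1/(1+e^{-x}).$$
Our upper bounds allow any dependence among the $n$ labels. Our lower bounds use conditionally independent labels.

### 2.3 Corruption Model

Let $d_{\rm H}(D,E)$ be the fraction of samples on which two datasets differ, and let $0<\epsilon<1/2$. The attacker inspects $\widetilde D$ and gives the learner any *$\epsilon$-corruption*, meaning a dataset $D$ with $d_{\rm H}(D,\widetilde D)\le\epsilon$.

A learner $\mathcal L$ maps datasets to lotteries. This includes randomized learners, whose seed can be absorbed into the lottery. Put $\|u\|_{\max}=\max_i|u_i|$ and $\|u\|_{\rm avg}=\frac1n\sum_i|u_i|$. For $\bullet\in\{\max,{\rm avg}\}$, we measure steering by
$$\mathrm{Shift}_\bullet=\max_{D:\ d_{\rm H}(D,\widetilde D)\le\epsilon}\big\|V(\mathcal L(D))-V(\mathcal L(\widetilde D))\big\|_\bullet ,$$
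where values are taken in the true game. Our rates involve the functions
$$\Psi_{\max}(\lambda)=\min\{1,n\lambda\},\qquad \Psi_{\rm avg}(\lambda)=\min\{1,\sqrt n\,\lambda,\sqrt\lambda\}.$$

### 2.4 Data Coverage

A *model* $M$ consists of a game and its two behavior policies. The true model lies in a known class $\mathcal M$, and each $M\in\mathcal M$ has a designated Markov Nash equilibrium $\pi_M$. Let $P_M^i$ be the law of $(\tau,\tau',o_i)$, and define
$$\rho(M,M')=\max_i\mathrm{TV}(P_M^i,P_{M'}^i),\qquad U_i^M(\pi)=V_i^M(\pi)-V_i^M(\mu_{\rm ref}).$$
We subtract the reference value because preferences identify only differences. This affects neither gaps nor shifts. For the true model we write $U$.

**Assumption 1 (Uniform Coverage, $p=1$).** For all $M,M'\in\mathcal M$, all $i$ and all Markov $\pi$,
$$|U_i^M(\pi)-U_i^{M'}(\pi)|\le C\rho(M,M').$$

**Assumption 2 (Unilateral Coverage, $p=2$).** For all $M,M'\in\mathcal M$, all $i$ and all Markov $\pi=(\pi_i',\pi_{M,-i})$,
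$$|U_i^M(\pi)-U_i^{M'}(\pi)|\le\sqrt{C\rho(M,M')}.$$

These conditions generalize those of Nika et al. (2026). In a *linear Markov game*, rewards and transition probabilities are linear in known features $\phi(s,a)\in\mathbb R^d$ with $\|\phi\|_2\le1$. Let $\phi(\tau)$ concatenate the features along $\tau$. Let $\Sigma_\pi(h)$ be the second-moment matrix of $\phi(s_h,a_h)$ under $\pi$. Let $\Sigma^-_\pi$ be that of $\phi(\tau)-\phi(\tau')$, with $\tau\sim\pi$ and $\tau'\sim\mu_{\rm ref}$.

**Proposition 2.1.** *Let $\mathcal M$ consist of linear Markov games.*

1. *Suppose every model has $\Sigma_\mu(h)\succeq\xi_PI$ for all $h$, and $\Sigma^-_\mu\succeq\xi_RHI$ on the span of its feasible feature differences. Then Assumption 1 holds with $C=80/\xi_R+4H/\xi_P+2$.*
2. *Suppose every model has $\Sigma_\mu(h)\succeq C_P\Sigma_\pi(h)$ and $\Sigma^-_\mu\succeq C_R\Sigma^-_\pi$, for all $h$ and all unilateral deviations $\pi$ from $\pi_M$. Then Assumption 2 holds with $\sqrt C=9/\sqrt{C_R}+3H/\sqrt{C_P}+2$.*

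The proof is in Appendix E.

## 3 STEERING OF MARKOV EQUILIBRIUM LEARNERS

Once their seed is fixed, all three algorithms of Nika et al. (2026) map a dataset to a single Markov policy. We first show that no rule of this kind protects payoffs.

**Theorem 3.1.** *In each case below, there is a class satisfying Assumption 1 with $C=O(1)$ that has the following property. For every deterministic learner of the stated kind, there is a model in which, with probability at least $3/4$,*
$$\mathrm{Gap}(\mathcal L(\widetilde D))>\tfrac1{4000}\qquad\text{or}\qquad\mathrm{Shift}_{\max}>\tfrac1{200}.$$

1. *The learner outputs a product policy, $n=3$, $H=1$, and $\epsilon\ge c_0/\sqrt m$.*
2. *The learner outputs a Markov policy, $H\ge5$, $n=4(H-1)$, and $\epsilon\ge2^{2-H}+c_0\sqrt{\log(H)/m}$.*

**Remark 1.** More data makes these attacks cheaper as a fraction of the dataset. The second part exhibits exponential amplification by strategic interaction, with two states per step and a single unknown parameter.

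## 4 STEERING-ROBUST EQUILIBRIUM LEARNING

### 4.1 Algorithm

We start from a base learner that maps a dataset $E$ to a product policy $\pi(E)$. We also need a *score* $v_D(E)\in[-2,2]^n$, which estimates $U(\pi(E))$ and may use the observed dataset $D$.

> **Algorithm 1: Gaussian Projection Lottery**
>
> **Require:** dataset $D$; radius $T>0$; base learner and scores.
>
> 1. For $t\in[0,T]$, let $K_t(D)=\mathrm{conv}\{v_D(E):d_{\rm H}(D,E)\le t\}$.
> 2. Compute $z(D)=\mathbb E[\mathrm{Proj}_{K_t(D)}(g)]$, where $t\sim\mathrm{Unif}[0,T]$ and $g\sim N(0,I_n)$ are independent and the projection is Euclidean.
> 3. Write $z(D)=\sum_{j=0}^n\omega_jv_D(E_j)$ as a convex combination with $d_{\rm H}(D,E_j)\le T$.
> 4. **Return** the lottery that plays $\pi(E_j)$ with probability $\omega_j$.

Step 3 is possible by Carathéodory's theorem, since $z(D)\in K_T(D)$. The lottery is a deterministic function of the data, so the learner keeps nothing secret from the attacker.

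For a general class, we use minimum-distance estimation (Yatracos, 1985) as the base learner. Let $\mathcal N\subseteq\mathcal M$ be a finite $\epsilon$-net for $\rho$. Consider the events $\{P_M^i>P_{M'}^i\}$, for all $i$ and all $M,M'\in\mathcal N$. Let $\widehat M(E)\in\mathcal N$ minimize the largest discrepancy between their probabilities and their frequencies in $E$. Set
$$\pi(E)=\pi_{\widehat M(E)},\qquad v_D(E)=\begin{cases}U^{\widehat M(D)}(\pi(E))&\text{if }p=1,\\ U^{\widehat M(E)}(\pi(E))&\text{if }p=2.\end{cases}\tag{1}$$

### 4.2 Theoretical guarantees

The first guarantee is deterministic and applies to any base learner.

**Theorem 4.1.** *Fix $\widetilde D$ and let $\epsilon\le T$. Suppose that for every $\epsilon$-corruption $D$ and every $2T$-corruption $E$ of $\widetilde D$,*
$$\mathrm{Gap}(\pi(E))\le\alpha,\qquad\|v_D(E)-U(\pi(E))\|_{\max}\le\beta,\qquad\|v_D(E)-v_{\widetilde D}(E)\|_{\max}\le\kappa .$$
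*Then, on every $\epsilon$-corruption, each policy in the lottery of Algorithm 1 has Nash gap at most $\alpha$. Moreover, for both norms,*
$$\mathrm{Shift}_\bullet\le2\beta+17\,\Psi_\bullet(\epsilon/T+\kappa).$$

**Theorem 4.2.** *Suppose Assumption $p$ holds, $18(C\epsilon)^{1/p}\le\alpha\le1$, and $m\ge\epsilon^{-2}\log(2n|\mathcal N|^2/\delta)$. Run Algorithm 1 with (1) and $T=(\alpha/2)^p/(9C)$. With probability at least $1-\delta$, on every $\epsilon$-corruption each policy in the lottery has Nash gap at most $\alpha$, and*
$$\mathrm{Shift}_\bullet\le\begin{cases}O\big(\Psi_\bullet(C\epsilon/\alpha)\big)&\text{if }p=1,\\ O\big(\Psi_\bullet(C\epsilon/\alpha^2)+\alpha\big)&\text{if }p=2.\end{cases}$$
*The hidden constants are absolute.*

**Remark 2.** The lottery is an $\alpha$-CCE even if its draw is announced publicly. On the second class of Theorem 3.1, it has shift $O(H\epsilon)$ at any constant target gap. One public draw thus reduces the amplification from exponential to linear.

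**Remark 3.** The bound on $\mathrm{Shift}_{\rm avg}$ stays small however many agents there are.

## 5 OPTIMALITY OF THE TRADE-OFF

For $C\epsilon\le1$, let $\alpha^*_\bullet$ solve $\alpha=\Psi_\bullet(C\epsilon/\alpha^p)$. Explicitly,
$$\alpha^*_{\max}=\min\{1,(nC\epsilon)^{\frac1{p+1}}\},\qquad\alpha^*_{\rm avg}=\min\{(\sqrt n\,C\epsilon)^{\frac1{p+1}},(C\epsilon)^{\frac1{p+2}}\}.$$
Call a learner *$\alpha$-accurate* if $\mathbb E\,\mathrm{Gap}(\mathcal L(\widetilde D))\le\alpha$ in every model of the class. This constrains it only on clean data. In this section, $0<\alpha\le1/6400$ and $m\ge c_0\epsilon^{-1}\log(1/\epsilon)$.

**Theorem 5.1.** *Let $n\ge2$, $72\le C\le1/\epsilon$, $p\in\{1,2\}$ and $\bullet\in\{\max,{\rm avg}\}$. There is a class with $H=2$ satisfying Assumption $p$ on which every $\alpha$-accurate learner has, in some model,*
$$\mathbb E\,\mathrm{Shift}_\bullet\ge\begin{cases}c\,\Psi_\bullet(C\epsilon/\alpha)&\text{if }p=1,\\ c\,\big(\Psi_\bullet(C\epsilon/\alpha^2)+\alpha^*_\bullet\big)&\text{if }p=2.\end{cases}$$

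This matches Theorem 4.2 for every $\alpha\ge18(C\epsilon)^{1/p}$. When $p=2$, run the algorithm with target $\min\{\alpha,18\alpha^*_\bullet\}$, which is permitted because $\alpha^*_\bullet\ge(C\epsilon)^{1/p}$.

In particular, the optimal sum of expected gap and expected shift is $\Theta(\alpha^*_\bullet)$, as in Table 1. For the upper bound, take $\delta=\epsilon$ and target $18\alpha^*_\bullet$; the bound is trivial if this exceeds one. For the lower bound, take $\alpha=\alpha^*_\bullet/6400$.

**Remark 4.** The two forms of coverage differ qualitatively. Under uniform coverage, accepting a larger gap keeps reducing the shift. Under unilateral coverage, the shift stops at $\alpha^*_\bullet$, even if a small constant gap is allowed.

The classes in Theorem 5.1 grow with $n$ and $1/\epsilon$. The separation from single-agent learning already appears in the smallest linear games.

**Theorem 5.2.** *For each $p\in\{1,2\}$, there is a class of linear games with $n=2$, $H=1$ and $d\le4$ that satisfies the hypothesis of part $p$ of Proposition 2.1 with absolute constants. For every $\alpha$-accurate learner, there is a model in which agent 1, by changing only its own labels, raises its own expected value by at least $c\min\{1,\epsilon/\alpha^p\}$.*

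Combining this with Proposition 2.1 and Theorem 4.2 gives the rates for linear Markov games with a fixed number $n\ge2$ of agents, fixed horizon and sufficiently small fixed coverage constants. They are $\Theta(\epsilon^{1/2})$ under uniform coverage and $\Theta(\epsilon^{1/3})$ under unilateral coverage.

## 6 RELATED WORK

**Corruption-robust Offline Learning.** Strong contamination has been studied for reinforcement learning (X. Zhang et al., 2022), zero-sum games (Nika et al., 2024) and RLHF (Mandal et al., 2025). In these settings, the usual guarantee already controls values. Unilateral coverage is due to Cui and Du (2022) and Zhong et al. (2022), and N. Zhang et al. (2024) extended it to preferences. The closest work is Nika et al. (2026), whose data and attack models we adopt. It does not consider payoff shifts, and our proofs do not use its theorems.

**Manipulation of Equilibria.** Wu et al. (2023) and Han et al. (2026) study how to install a target equilibrium by changing rewards. We study the best possible defense. Gonzales et al. (2026) prove Lipschitz dependence for a regularized solution concept with unique stage equilibria. Theorem 3.1 limits what such a selection can achieve while keeping the ordinary gap small. Its proof combines poisoning through concentration of measure (Mahloujifar et al., 2019) with gate gadgets in the spirit of Daskalakis et al. (2023).

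**Stability and Privacy.** Privacy limits the gain from misreporting (McSherry and Talwar, 2007), and Kearns et al. (2014) use it to mediate games in which each agent has little influence. Bagging certifies robustness to poisoning (Jia et al., 2021), at a cost proportional to the base learner's sample size. Searching over nearby datasets is the idea behind the robustness-to-privacy reductions of Asi et al. (2023) and Hopkins et al. (2023). Applied to payoff vectors, their method loses a factor of order $n$, up to logarithms. This is comparable to our bound for the largest shift, but gives neither branch of the bound for the average shift. Our projection is a regularized relative of the Steiner point (Przesławski and Yost, 1989), analyzed by Gaussian smoothing as in Abernethy et al. (2014).

## 7 DISCUSSION

Once robustness includes the agents' payoffs, MARLHF cannot match the rates of RLHF. Strategic amplification is exponential or worse for deterministic Markov outputs. A lottery removes it, and what remains is already present when one agent's decisions affect the others.

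Our results have three limitations. Algorithm 1 is not computationally efficient. The base learner in Theorem 4.2 needs a sample size governed by the metric entropy of the class, which we have not optimized. Finally, we protect payoffs in expectation over the lottery. Whether the optimal trade-off is attainable in polynomial time for CCE remains open.

# Appendix

## A Proof of Theorem 3.1

We first show that a learner that resists steering yields a nearly continuous choice of equilibria.

**Lemma A.1.** *Let $(P_\theta)$ be sample laws indexed by an interval, with $\mathrm{TV}(P_\theta,P_{\theta'})\le|\theta-\theta'|$. Let $F$ map datasets to $\mathbb R^r$, and let $\epsilon\ge\gamma+c_0\sqrt{\log(2r)/m}$. Suppose each $\theta$ has a set $\mathcal D_\theta$ of $P_\theta^m$-probability at least $1/4$ such that no $\epsilon$-corruption of a member moves $F$ by more than $\eta$ in $\|\cdot\|_{\max}$. Then there are $D_\theta\in\mathcal D_\theta$ with $\|F(D_\theta)-F(D_{\theta'})\|_{\max}\le4\eta$ whenever $|\theta-\theta'|\le\gamma$.*

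*Proof.* Let $f(\theta)$ be the coordinatewise median of $F$ conditional on $\mathcal D_\theta$. Each of the $2r$ sets $\{D\in\mathcal D_\theta:\pm(F_j(D)-f_j(\theta))\ge0\}$ has probability at least $1/8$. By McDiarmid's inequality, the distance from a $P_\theta^m$-sample to such a set exceeds $\sqrt{\log8/(2m)}+s$ with probability at most $e^{-2ms^2}$.

Let $|\theta-\theta'|\le\gamma$. Couple samples from $P_{\theta'}^m$ and $P_\theta^m$ maximally in each coordinate. Their distance exceeds $\gamma+s$ with probability at most $e^{-2ms^2}$. Hence, with probability at least $0.9$, a sample $D\sim P_{\theta'}^m$ is within $\epsilon$ of all $2r$ sets. On this event, $\|F(D)-f(\theta)\|_{\max}\le\eta$.

Taking $\theta'=\theta$ provides $D_\theta\in\mathcal D_\theta$ with $F(D_\theta)$ within $\eta$ of $f(\theta)$. Under $P_{\theta'}^m$, the events for $f(\theta)$ and $f(\theta')$ intersect, so these medians are within $2\eta$ of each other. ∎

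Suppose the theorem fails. Then in each model the datasets with gap at most $\alpha=1/4000$ and shift at most $1/200$ have probability at least $1/4$. We apply the lemma to these sets. The coordinates of $F$ are the values of *observers*, who have one action and whose values do not depend on $\theta$. We obtain an $\alpha$-equilibrium for each $\theta$, and the observers' values move by at most $0.02$ between neighbors on a grid of spacing $\gamma$. Both behavior policies are uniform in what follows.

**Part 1.** Agents 1 and 2 choose $x,y\in\{\pm1\}$, and agent 3 is an observer. For $\theta\in[-2,2]$, let
$$R_1=x(y+\theta)/3,\qquad R_2=y(x+\theta)/3,\qquad R_3=(x+y)/2.$$
The features $(x,y,xy)/\sqrt3$ satisfy Proposition 2.1(1). The total variation condition holds because $\sigma'\le1/4$. Use a grid of spacing at most $m^{-1/2}$ that contains $-2$, $1/2$ and $2$.

Under a product policy with means $\bar x,\bar y$, agent 1 can gain $(|\bar y+\theta|-\bar x(\bar y+\theta))/3$, and symmetrically for agent 2. Every $\alpha$-equilibrium therefore has the following properties.

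- At $\theta=-2$ we have $V_3\le-0.99$, and at $\theta=2$ we have $V_3\ge0.99$.
- If $\theta\le1/2$ and $V_3\le-0.8$, then $\bar x+\theta$ and $\bar y+\theta$ are at most $-0.1$. Thus $V_3\le-1+30\alpha\le-0.99$.
- If $\theta\ge1/2$ and $V_3\ge0$, then one mean is nonnegative. The other is then at least $1-6\alpha$, and so is the first. Thus $V_3\ge0.99$.

Along the grid, $V_3$ stays at most $-0.99$ until $\theta=1/2$, and stays negative afterwards. This contradicts its value at $\theta=2$.

**Part 2.** Put $L=H-1$. Play passes through levels $L,L-1,\dots,0$, each with a live state and an idle state. It starts live. At the live state of level $t\ge1$, agents $A_t$ and $B_t$ choose bits $a$ and $b$, and the next state is live with probability $(1+a+b)/4$. After an idle state, this probability is $1/2$. No other actions matter.

At that live state, $A_t$ pays $a/24$ and $B_t$ pays $b/12$. For $t\ge2$, both receive $1/2$ if level $t-1$ is live and $(1,0)$ is played there. For $t=1$, both receive $\theta/2$ if level 0 is live, where $\theta\in[0,1]$.

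Only two labels depend on $\theta$, so the total variation condition holds. With probability $1/2$, exactly one of the two compared trajectories ends live, so $\rho\ge c|\theta-\theta'|$. Relative values are 1-Lipschitz in $\theta$, which gives Assumption 1.

Fix a Markov policy. Let $q_t\ge1/4$ be the probability that level $t$ is live. Let $x_t$ be the probability of playing $(1,0)$ at that state, and put $x_0=\theta$. The values of $A_t$ and $B_t$ depend on their own mean actions through the terms
$$q_t\bar a\,(x_{t-1}-\tfrac13)/8\qquad\text{and}\qquad q_t\bar b\,(x_{t-1}-\tfrac23)/8 .$$
If $x_{t-1}$ is at least $1/12$ from an agent's threshold, then in an $\alpha$-equilibrium that agent takes its worse action with probability at most $384\alpha<0.1$. Consequently,
$$x_{t-1}\notin(\tfrac14,\tfrac34)\ \Rightarrow\ x_t\le\tfrac14,\qquad x_{t-1}\in[\tfrac5{12},\tfrac7{12}]\ \Rightarrow\ x_t\ge\tfrac34.\tag{2}$$

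For each $t\ge1$, add two observers with indicator rewards whose values are $q_t$ and $q_tx_t$. Use a grid with $2^{L-1}\ge8$ steps, so that $\gamma=2^{2-H}$. Each $x_t$ moves by at most $8\cdot0.02<1/6$ per step.

Call a grid interval a *crossing* of $x_t$ if $x_t\le1/4$ at one endpoint and $x_t\ge3/4$ at the other. A crossing of $x_{t-1}$ contains a point where $x_{t-1}\in[5/12,7/12]$. By (2), this point splits it into two crossings of $x_t$. Since $x_0$ has a crossing, $x_L$ has $2^L$ crossings with disjoint interiors. The grid has too few steps for this. ∎

## B Proof of Theorems 4.1 and 4.2

**Lemma B.1.** *Let $(K_t)$ and $(K_t')$, for $t\in[0,T]$, be increasing families of nonempty compact convex subsets of $[-2,2]^n$, and let $\epsilon\le T$. Suppose that for $t\le T-\epsilon$, every point of $K_t$ is within $\kappa$ of $K'_{t+\epsilon}$ in $\|\cdot\|_{\max}$, and likewise with the families exchanged. Put $\lambda=\epsilon/T+\kappa$. The points $z,z'$ defined as in Step 2 of Algorithm 1 satisfy*
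$$\|z-z'\|_2\le17\min\{n\lambda,\sqrt{n\lambda}\}.$$

*Proof.* For a compact convex set $K$, define
$$\Phi_K(y)=\max_{v\in K}\{\langle y,v\rangle-\|v\|_2^2/2\}.$$
This function is convex. Its gradient is $\mathrm{Proj}_K(y)$, which is 1-Lipschitz.

Put $w(y)=4\sqrt n\|y\|_2+2n$. The expression being maximized varies by at most $w(y)$ over $[-2,2]^n$. It varies by at most $\kappa w(y)$ between points within $\kappa$ of each other.

Let $\Phi$ and $\Phi'$ be the averages of $\Phi_{K_t}$ and $\Phi_{K_t'}$ over $t$, and let $f=\Phi-\Phi'$. Compare $K_t$ with $K'_{t+\epsilon}$ for $t\le T-\epsilon$, and compare the two remaining intervals of length $\epsilon$ with each other. By symmetry, this gives
$$|f(y)|\le\lambda w(y).\tag{3}$$
Also, $z-z'=\mathbb E\nabla f(g)$ and $(\mathbb E\,w(g)^2)^{1/2}\le6n$.

Fix a unit vector $u$. Gaussian integration by parts and Cauchy–Schwarz give
$$\langle u,z-z'\rangle=\mathbb E[\langle u,g\rangle f(g)]\le6n\lambda .$$
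For the second bound, convexity of $\Phi$ and smoothness of $\Phi'$ give, for $s>0$,
$$s\langle u,\nabla f(g)\rangle\le f(g+su)-f(g)+s^2/2 .$$
Taking expectations and using (3),
$$\langle u,z-z'\rangle\le12n\lambda/s+4\sqrt n\,\lambda+s/2 .$$
If $\lambda\le1$, the choice $s=\sqrt{n\lambda}$ makes this at most $17\sqrt{n\lambda}$. If $\lambda>1$, use $\|z-z'\|_2\le4\sqrt n$. ∎

**Proof of Theorem 4.1.** Every dataset used by the algorithm is within $T+\epsilon\le2T$ of $\widetilde D$. This gives the gap bound.

A dataset within $t$ of one of $D,\widetilde D$ is within $t+\epsilon$ of the other, and its two scores differ by at most $\kappa$. The same then holds for convex combinations of scores, so Lemma B.1 applies to $K_t(D)$ and $K_t(\widetilde D)$.

For both lotteries, the true vector $U$ is within $\beta$ of the mean score in every coordinate. The claim follows from $\|u\|_{\max}\le\|u\|_2$, $\|u\|_{\rm avg}\le\|u\|_2/\sqrt n$ and $\mathrm{Shift}_\bullet\le2$. ∎

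**Proof of Theorem 4.2.** By Hoeffding's inequality, with probability at least $1-\delta$, all the test events have clean frequency within $\epsilon$ of their probability. Assume this holds. Let $M^*$ be the true model, and choose $M^\circ\in\mathcal N$ within $\epsilon$ of it.

If $d_{\rm H}(E,\widetilde D)\le t$, then $M^\circ$ has discrepancy at most $t+2\epsilon$ on $E$, and hence so does $\widehat M(E)$. The distance $\rho$ between net points is attained on a test event. Therefore
$$\rho(\widehat M(E),M^*)\le2t+5\epsilon .$$
This is at most $9T$ for a $2T$-corruption, since $T\ge\epsilon$. It is at most $7\epsilon$ for an $\epsilon$-corruption.

The policy $\pi(E)$ is an equilibrium of $\widehat M(E)$, and best responses to it may be taken Markov. Coverage therefore gives $\mathrm{Gap}(\pi(E))\le2(9CT)^{1/p}=\alpha$.

If $p=2$, Theorem 4.1 applies with $\beta=\alpha/2$, $\kappa=0$ and $\epsilon/T=36C\epsilon/\alpha^2$.

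If $p=1$, it applies with $\beta=7C\epsilon$, $\kappa=14C\epsilon$ and $\epsilon/T=18C\epsilon/\alpha$. The terms $\beta$ and $\kappa$ are absorbed because $C\epsilon\le C\epsilon/\alpha\le\Psi_\bullet(C\epsilon/\alpha)$. ∎

## C Proof of Theorem 5.1

Let $Q_M$ be the learner's output averaged over clean data from $M$. Let $\eta$ be the supremum of $\mathbb E\,\mathrm{Shift}_\bullet$ over the class, plus $2e^{-\epsilon m/6}$.

**Lemma C.1.** *If the laws of one full sample under $M$ and $M'$ are within $\epsilon/2$ in total variation, then*
$$\|V^M(Q_{M'})-V^M(Q_M)\|_\bullet\le\eta .$$

*Proof.* Couple the two datasets maximally, sample by sample. By Chernoff's bound, they differ in more than $\epsilon m$ samples with probability at most $e^{-\epsilon m/6}$. Otherwise the attacker can replace the first with the second. ∎

Every lower bound on $\eta$ below is at least $c\epsilon$. Our assumption on $m$ therefore makes the exponential term negligible.

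**Construction.** Fix $k\le n-1$, an orthogonal $k\times k$ matrix $W$, and $0<b\le1/4$. Put
$$k'=\lceil1/\epsilon\rceil,\qquad b'=\tfrac14,\qquad q=72b^p/C\le b,\qquad q'=72(b')^p/C\le b'.$$
A model has parameters $\theta\in[-1,1]^k$, $\vartheta\in\{\pm1\}^{k'}$ and $J\in\{0,\dots,k'\}$. When $p=1$, only $J=0$ is allowed.

Only agent 1 has a choice, and only at the first step. Its options are as follows.

- A pair $(x,y)\in\{\pm1\}^k\times\{\pm1\}^{k'}$ pays it $b\langle\theta,x\rangle/k+b'\langle\vartheta,y\rangle/k'$ and leads to a null state with no rewards.
- *Rest* pays nothing and leads to the null state.
- *Probe* pays nothing immediately. For each $j\le k$, with probability $q/k$ it leads to a separate state that pays agent 1 the amount $\theta_j/2$. For each $j\le k'$, with probability $q'/k'$ it leads to a separate state that pays $\vartheta_j/2$. Otherwise it leads to the null state.

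The policy $\mu$ probes and $\mu_{\rm ref}$ rests. For these two actions we set $x=y=0$. Define
$$r=b\big(\|\theta\|_1-\langle\theta,x\rangle\big)/k\in[0,2b],\qquad r'=b'\big(1-\langle\vartheta,y\rangle/k'\big)\ge0 .$$
Assign types $l\in\{1,\dots,k\}$ cyclically to the other agents, so that each type has at least $n/(4k)$ members. At the first step, an agent of type $l$ receives
$$\tfrac12\,\mathrm{clip}\big((Wx)_l\big)+\tfrac12\,r\,y_J,$$
where clip truncates to $[-1,1]$ and $y_0=0$. These agents' labels are fair coins, so $J$ does not affect the data.

**Coverage.** For two models, let $u,u'\le2$ be the mean absolute differences between their $\theta$-coordinates and between their $\vartheta$-coordinates. The map $s\mapsto\sigma(s/2)$ has slope in $[1/9,1/8]$ on $[-1,1]$. Hence the total variation between the full sample laws, which equals $\rho$, satisfies
$$(qu+q'u')/9\le\rho\le(qu+q'u')/8.\tag{4}$$
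Agent 1's value under any policy changes by at most $bu+b'u'$. For $p=1$, this is at most $C\rho$, and the other values do not change.

For $p=2$, we have $bu\le b\sqrt{2u}\le\sqrt{C\rho}/2$, and the same holds for $b'u'$. Let $\pi_M$ play $(\operatorname{sign}\theta,\vartheta)$, breaking ties arbitrarily. At this action, $r=0$ in $M$ and $r\le2bu$ in the other model. The other agents' values thus change by at most $bu$, and they have no deviations. Assumption 2 follows.

Below, $\mathbb E$ averages over a uniform $(\theta,\vartheta)\in\{\pm1\}^{k+k'}$, the clean data and the output action. At such parameters, agent 1's regret from any action is at least $(r+r')/2$. Accuracy gives
$$\mathbb Er\le2\alpha,\qquad\mathbb Er'\le2\alpha.\tag{5}$$

**Lemma C.2.** *Put $\lambda=C\epsilon/b^p$. One can choose $k$ and $W$, depending only on $n$, $\lambda$ and $\bullet$, so that $\mathbb Er\le b/200$ implies $\eta\ge c\,\Psi_\bullet(\lambda)$.*

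*Proof.* Consider the models with $J=0$. Let $F(\theta,\vartheta)\in\mathbb R^k$ be the mean of $\mathrm{clip}(Wx)$ under $Q_M$, and let $Z=W\theta$. By orthogonality and Jensen's inequality,
$$\tfrac1k\mathbb E\|F-\mathrm{clip}(Z)\|_2^2\le\tfrac1k\mathbb E\|x-\theta\|_2^2\le2\,\mathbb Er/b\le0.01 .$$
Since $\mathbb EZ_l^2=1$ and $\mathbb EZ_l^4\le3$, Hölder's inequality gives $\mathbb E|Z_l|\ge1/\sqrt3$. Also $s\,\mathrm{clip}(s)\ge|s|-1/4$, so $\mathbb E[Z_l\,\mathrm{clip}(Z_l)]\ge0.3$.

Let $\partial_jF$ be the change in $F$ when $\theta_j$ goes from $-1$ to $1$. By Cauchy–Schwarz,
$$0.2\le\tfrac1k\mathbb E\langle Z,F\rangle=\tfrac1{2k}\sum_{j,l}W_{lj}\,\mathbb E\,\partial_jF_l .$$
Some edge of the cube therefore has $\sum_lW_{lj}\partial_jF_l\ge0.4$.

Divide this edge into $N=\lceil q/(2k\epsilon)\rceil$ equal steps, so that $1/N\ge c\min\{1,k\lambda\}$. By (4), Lemma C.1 applies to each step. The rewards of agents $2,\dots,n$ are constant along the edge, so the changes in their values telescope.

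For the largest shift, take $k=n-1$ and $W=I$. One agent's value changes by at least $0.2$ along the edge. Hence $\eta\ge0.2/N\ge c\,\Psi_{\max}(\lambda)$.

For the average shift, let $k$ be the largest power of two not exceeding $\min\{n-1,\max\{1,1/\lambda\}\}$. Let $W$ be a normalized Hadamard matrix, with entries $\pm k^{-1/2}$. Then $\frac1k\sum_l|\partial_jF_l|\ge0.4/\sqrt k$. Hence
$$\eta\ge\frac{0.05}{N\sqrt k}\ge c\,k^{-1/2}\min\{1,k\lambda\}\ge c\,\Psi_{\rm avg}(\lambda).\qquad∎$$

**Completing the proof.** Take $b=400\alpha$. By (5) and Lemma C.2, $\eta\ge c\,\Psi_\bullet(C\epsilon/\alpha^p)$. This settles the case $p=1$.

For $p=2$, it remains to find a class with $\eta\ge c\alpha^*_\bullet$. We can then use whichever of the two classes gives the larger bound. Take $b=\alpha^*_\bullet/4$.

Fix $(\theta,\vartheta)$ and $j\le k'$. By (4), Lemma C.1 applies to flipping $\vartheta_j$. Apply it once with $J=j$ and once with $J=0$. The output distributions are the same in both applications, and the rewards of $n-1\ge n/2$ agents differ by $ry_j/2$. Subtracting shows that the flip changes the mean of $ry_j$ by at most $8\eta$. Therefore
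$$\mathbb E[r\,y_j\vartheta_j]\le4\eta .$$
Averaging over $j$ gives $\mathbb E[r(1-4r')]\le4\eta$. Using $r\le2b$ and (5),
$$\mathbb Er\le4\eta+16b\alpha\le4\eta+b/400 .$$
If $\eta>b/1600$, we are done. Otherwise Lemma C.2 applies and gives $\eta\ge c\,\Psi_\bullet(C\epsilon/b^2)\ge c\alpha^*_\bullet$. ∎

## D Proof of Theorem 5.2

Put $b=400\alpha$ and let $\theta\in[-1,1]$. Agents 1 and 2 choose signs $x$ and $y$, respectively, and
$$R_1=\theta u/8+y/2,\qquad R_2=(xy+s)/2,$$
with $u$ and $s$ defined below. Under $\mu=\mu_{\rm ref}$, all components of the actions are independent and the signs are uniform.

**Uniform coverage.** Let $u=bx$ and $s=0$. The features $(x,y,xy)/\sqrt3$ have covariance $I/3$.

**Unilateral coverage.** Agent 1 also chooses $e\in\{0,1\}$, and agent 2 also chooses $s\in\{0,-\frac12,-1\}$. Let $u=bx$ if $s=0$, and $u=ex$ otherwise. The features are $(u,y,xy,s)/2$. In the data, $e=1$ with probability $b^2$, and $s$ is uniform on $\{-\frac12,-1\}$.

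The profile with $x=y=\operatorname{sign}\theta$ and $e=s=0$ is an equilibrium, and all its unilateral deviations have $|u|\le b$. Under $\mu$, the vector $(u/b,y,xy,s)$ has covariance $\mathrm{diag}(1,1,1,\frac1{16})$. Each of its coordinates has second moment at most one, both under $\mu$ and under these deviations. The coverage inequalities are invariant under rescaling coordinates, so they hold with absolute constants.

**The endpoints.** Let $Q_\theta$ be the averaged clean output, and take $\theta=\pm1$. Deviating to $x=\theta$, with $e=1$ if available, never hurts agent 1. It gains at least $b/8$ whenever the output has $x\ne\theta$. Thus $Q_\theta(x\ne\theta)\le8\alpha/b=0.02$.

Deviating to $(y,s)=(\theta,0)$ gains agent 2 at least $Q_\theta(y\ne\theta)-2Q_\theta(x\ne\theta)$. Thus $Q_\theta(y\ne\theta)\le0.05$. Writing $V^\theta$ for agent 1's value, we obtain
$$V^{1}(Q_1)-V^{-1}(Q_{-1})\ge2(0.45-0.125)=0.65 .$$

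**The attack.** Only agent 1's labels depend on $\theta$. Since $\mathbb E_\mu|u|=b^p$, the sample laws for $\theta$ and $\theta'$ are within $b^p|\theta-\theta'|/16$ in total variation. Divide $[-1,1]$ into $N=\lceil b^p/(4\epsilon)\rceil$ equal steps with endpoints $\theta_0<\dots<\theta_N$. Neighboring sample laws are then within $\epsilon/2$.

For a fixed policy, $V^\theta$ is $1/8$-Lipschitz in $\theta$. Telescoping gives
$$\sum_{j<N}\big[V^{\theta_j}(Q_{\theta_{j+1}})-V^{\theta_j}(Q_{\theta_j})\big]\ge0.65-0.25=0.4 .$$
Some term is at least $0.4/N\ge c\min\{1,\epsilon/\alpha^p\}$. The coupling in Lemma C.1 can be chosen to change only agent 1's labels. It realizes this gain up to $2e^{-\epsilon m/6}$, which is negligible. ∎

## E Proof of Proposition 2.1

Fix an agent and two models with $\rho(M,M')=t$. We mark quantities of $M'$ with a bar. If two joint laws are within $t$ in total variation, then by the triangle inequality their conditional laws are within $2t$ on average under either marginal.

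Define
$$e_R(\tau,\tau')=(R-\bar R)(\tau)-(R-\bar R)(\tau'),\qquad e_h=(P_h-\bar P_h)\bar V^\pi_{h+1},$$
where $P_h$ is the transition kernel and $\bar V^\pi_{h+1}$ is the value-to-go of $\pi$ in $M'$. The function $e_R$ is linear in $\phi(\tau)-\phi(\tau')$, and $e_h$ is linear in $\phi(s_h,a_h)$. Since $\sigma'\ge1/10$ on $[-2,2]$, under the data law of $M$ we have
$$\mathbb E|e_R|\le20t,\qquad|e_R|\le4,\qquad\mathbb E|e_h|\le4t,\qquad|e_h|\le2 .$$
The mean of $\bar R(\tau')$ differs by at most $2t$ between the two data laws. Telescoping the Bellman equations of $M'$ along a trajectory of $M$ gives
$$|U^M(\pi)-U^{M'}(\pi)|\le\big|\mathbb E^M_{\pi,\mu_{\rm ref}}e_R\big|+\sum_h\big|\mathbb E^M_\pi e_h\big|+2t.\tag{6}$$

*Part 1.* If $\|\psi\|_2\le\ell$ and $\mathbb E\psi\psi^\top\succeq\xi I$, then $\xi\|v\|_2^2\le\ell\|v\|_2\,\mathbb E|\langle v,\psi\rangle|$ for every $v$. Hence $\sup|\langle v,\psi\rangle|\le(\ell^2/\xi)\,\mathbb E|\langle v,\psi\rangle|$. Apply this to $e_h$ with $\ell=1$. Apply it to $e_R$, on the span of feasible differences, with $\ell=2\sqrt H$. We obtain $|e_h|\le4t/\xi_P$ and $|e_R|\le80t/\xi_R$, and (6) gives the claim.

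*Part 2.* Under the data law, $\mathbb Ee_R^2\le80t$ and $\mathbb Ee_h^2\le8t$. By Jensen's inequality and the matrix inequalities, the right side of (6) is at most $\sqrt{80t/C_R}+H\sqrt{8t/C_P}+2t$. Since $t\le1$, the claim follows. ∎
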